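# Learning to Liquidate: The Multi-Step Dark Pool Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the *multi-step Dark Pool Problem*, in which an order of up to $V$ shares is repeatedly reallocated across $K$ venues of unknown random liquidity until it is complete. Ganchev, Kearns, Nevmyvaka and Vaughan solved the one-step problem and left this one open. For every fixed $\epsilon>0$, we give a polynomial-time algorithm that sees only censored fills and comes within a factor $1+\epsilon$ of the optimal dynamic policy, up to an additive term polylogarithmic in the number of orders. The result covers arbitrary liquidity distributions and every nondecreasing holding cost, including time to completion. The exponent of the running time is polynomial in $1/\epsilon$. We prove that this is necessary under the Exponential Time Hypothesis, even when the distributions are known. We also show that repeating the best one-step allocation loses a worst-case factor of exactly $1+1/2+\cdots+1/V$.

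## 1 Introduction

We analyze the problem of *multi-venue liquidation from censored data*. A trader must execute an order of up to $V$ shares in $K$ dark pools. At each time step she divides her remaining shares among the pools. Pool $i$ has liquidity $s_i$, drawn from an unknown distribution $P_i$. If it is sent $v_i$ shares it executes $\min\{s_i,v_i\}$ of them, and this *fill* is all that the trader observes. Unexecuted shares come back and must be allocated again.

Ganchev et al. (2009) showed how to learn an allocation that nearly maximizes the expected fill in a single step. A client, however, needs the whole order executed. At the end of their analysis, Ganchev et al. raise the problem of minimizing the number of steps needed to finish, note that myopic allocation can be suboptimal for it, and suggest that their approach should extend. Their experiments also report a second multi-step criterion, the order's half-life, which their theory does not cover.

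The multi-step problem is difficult even when the $P_i$ are known. The one-step objective is a sum of concave functions, one per venue. The multi-step value of an allocation depends on the entire distribution of the total fill, through a value function that can have large jumps. There are exponentially many allocations and no bound on the horizon.

Our main contribution is an algorithm that learns a near-optimal liquidation policy in polynomial time for each fixed $\epsilon$ (Theorem 3). Let $\mathrm{OPT}(n)$ be the optimal expected cost of an order of $n$ shares when the distributions are known. With high probability, the algorithm's total cost on any sequence of orders $V^1,\dots,V^R$ is at most
$$(1+\epsilon)\sum_{j=1}^R \mathrm{OPT}(V^j)+\tilde O\!\left(KV\,\mathrm{OPT}(V)/\epsilon\right).$$
At its core is an approximation scheme for known distributions that runs in time $(KV/\epsilon)^{\mathrm{poly}(1/\epsilon)}$ (Theorem 2). The scheme rests on a structural fact: a very large one-step drop in the value function is essentially always the work of a *single* venue.

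Two further results show that the problem has no much simpler solution. Myopic allocation can lose a factor of about $\ln V$, and no more (Theorem 1). Under the Exponential Time Hypothesis, the exponent of any approximation scheme must grow polynomially in $1/\epsilon$ (Theorem 4). The extension suggested by Ganchev et al. therefore exists for every fixed accuracy, but it cannot keep their polynomial dependence on $1/\epsilon$.

### 1.1 Related Work

Later work on learning in dark pools has concentrated on one-step objectives. Agarwal et al. (2010) treat adversarial liquidity, Laruelle et al. (2011) use stochastic approximation, and Lugosi et al. (2017) study a related censored inventory problem. Dynamic liquidation has been studied in parametric models with known parameters (Kratz and Schöneborn, 2015). We know of no earlier approximation guarantee for the multi-step problem studied here.

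Our problem is a stochastic shortest path problem (Bertsekas and Tsitsiklis, 1991). General learning algorithms for this class (Cohen et al., 2021; Tarbouriech et al., 2021) have time and regret polynomial in the number of actions, which here is exponential. Agarwal et al. (2023) turn approximation algorithms into censored-data learners by planning on stochastically dominating estimates. We use the same principle. Their theorem requires a bounded objective and takes the approximation algorithm as given.

One of our subroutines, Lemma 5, adapts existing methods for optimizing sums of independent variables. Dynamic programming over Poisson signatures comes from Li and Yuan (2013). Anti-concentration was used to respect exact thresholds by Daskalakis et al. (2014), De (2018) and De et al. (2025). The underlying approximation goes back to Kolmogorov; see Le Cam (1965). These methods incur an error proportional to the *range* of the objective, which for us is the cost of the entire order, whereas we can afford only a small fraction of the cost of one step. Section 4.1 closes this gap.

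## 2 Preliminaries

The liquidities $s_i\in\{0,\dots,V\}$ are independent across venues and time steps, with $s_i\sim P_i$. We assume that $p^*=\max_i\Pr(s_i\ge1)>0$. A trader holding $n$ shares chooses an allocation from
$$\mathcal A_n=\Big\{v\in\mathbb Z_{\ge0}^K:\ \sum_i v_i\le n\Big\}.$$
She observes the fills $X_i=\min\{s_i,v_i\}$, and her inventory falls by $S(v)=\sum_iX_i$. Our guarantees still hold if any shares held back are submitted to arbitrary venues.

A step that begins with $n$ shares costs $c(n)$. The function $c$ is known, rational and nondecreasing, with $c(0)=0<c(V)$. It is scaled so that its positive values are at least 1. An order is finished when $c(n)=0$. Thus $c(n)=\mathrm I[n\ge1]$ gives *time to completion*, $c(n)=\mathrm I[n\ge V/2]$ gives half-life, and $c(n)=n^2$ gives quadratic inventory risk.

Let $\mathrm{OPT}(n)$ be the least expected total cost from $n$ shares, over all adaptive policies that know the $P_i$. Distributions are given as explicit tables. Running times omit factors polynomial in the bit length of the input numbers. We take $1/\epsilon$ to be an integer greater than 1.

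A *potential* is a nondecreasing function $J$ with $J(n)=0$ whenever $c(n)=0$. Its *drift* is
$$D_J(n,v)=J(n)-\mathrm E\,J(n-S(v)).$$
We call $J$ *feasible* if $D_J(n,v)\le c(n)$ for all $n$ and all $v\in\mathcal A_n$. The following lemma is standard.

**Lemma 1** *Let $J$ be a potential. If $J$ is feasible, then $J\le\mathrm{OPT}$. If a policy $\pi$ has $D_J(n,\pi(n))\ge\alpha c(n)$ for all $n$, where $\alpha>0$, then its expected cost from $n$ is at most $J(n)/\alpha$.*

**Proof:** Let $n_t$ be the inventory after $t$ steps. The expected sum of the first $t$ drifts is $J(n)-\mathrm EJ(n_t)\le J(n)$, which gives the second claim. A policy of finite expected cost finishes almost surely, so $\mathrm EJ(n_t)\to0$, which gives the first. ∎

We will build potentials one value at a time. Suppose that $J$ is feasible on $\{0,\dots,n-1\}$ and $c(n)>0$. For $\beta\ge0$, let $D^\beta(v)$ be the drift at $n$ when we set $J(n)=J(n-1)+\beta$, and let $M(\beta)=\max_{v\in\mathcal A_n}D^\beta(v)$.

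**Lemma 2** *Each $D^\beta(v)$, and hence $M(\beta)$, is nondecreasing and 1-Lipschitz in $\beta$. Moreover, $M(0)\le c(n)$, $M(2\beta)\le2M(\beta)$, and $M(\beta)\ge\beta p^*$.*

**Proof:** We have $D^\beta(v)=D^0(v)+\beta\Pr(S(v)>0)$ with $D^0(v)\ge0$. This gives every claim except the bound on $M(0)$. Given $v\ne0$, remove one share to obtain $v'\in\mathcal A_{n-1}$. Then $n-S(v)\ge n-1-S(v')$, so $D^0(v)\le D_J(n-1,v')\le c(n)$. ∎

We may therefore choose $\beta$ with $M(\beta)=c(n)$ at each $n$. By Lemma 1 the resulting potential is $\mathrm{OPT}$. Hence $\mathrm{OPT}$ is nondecreasing and satisfies
$$\mathrm{OPT}(n)=c(n)+\min_{v\in\mathcal A_n}\mathrm E\,\mathrm{OPT}(n-S(v)).\tag{1}$$

## 3 Greedy Allocation Loses a Harmonic Factor

The greedy rule of Ganchev et al. (2009) maximizes $\mathrm ES(v)$. In this section we determine the cost of using it at every step. Let $\mathcal H_V=\sum_{m=1}^V1/m$.

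**Theorem 1** *Repeated greedy allocation has expected time to completion at most $\mathcal H_V\,\mathrm{OPT}(V)$. For every $V$, the factor $\mathcal H_V$ is best possible.*

**Proof:** Let $f(n)=\max_{v\in\mathcal A_n}\mathrm ES(v)$, which is nondecreasing. Following Karp et al. (1988), take $J(n)=\sum_{m=1}^n1/f(m)$. Its drift under greedy allocation is at least $\mathrm ES(v)/f(n)=1$, so greedy takes expected time at most $J(V)$. An order of $m$ shares executes at most $f(m)$ shares per step in expectation. Thus $\mathrm{OPT}(V)\ge\mathrm{OPT}(m)\ge m/f(m)$, and $J(V)\le\mathcal H_V\,\mathrm{OPT}(V)$.

For tightness, take $V$ venues that have liquidity 1 with probability $p$, and one venue that has liquidity $V$ with probability $p(1-p)$. All are empty otherwise. Using only the last venue takes expected time $1/(p(1-p))$. Greedy sends every share to its own small venue, so its time is the maximum of $V$ independent geometric variables. Each dominates an exponential variable of rate $-\ln(1-p)$, so the maximum has mean at least $\mathcal H_V/(-\ln(1-p))$. Now let $p\to0$. ∎

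## 4 Censored Liquidation Algorithm

We now present our main result. Algorithm 1 keeps the allocate-reestimate loop of Ganchev et al., but replaces greedy allocation by a subroutine *Plan* that computes an entire policy.

> **Algorithm 1:** Main algorithm.
>
> **Input:** Order sizes $V^1,V^2,\ldots\le V$; parameters $\epsilon,\delta$
>
> Initialize the estimates $\tilde P$ as in Section 4.4, and set $(J,\pi)\leftarrow Plan(\tilde P,\epsilon/4)$.
>
> For each order $j$, set $n\leftarrow V^j$ and repeat while $c(n)>0$:
> 1. *Allocation.* Submit $\pi(n)$, observe the fills, and subtract them from $n$.
> 2. *Reestimation.* Update $\tilde P$. If it has changed, set $(J,\pi)\leftarrow Plan(\tilde P,\epsilon/4)$.

The analysis has four steps.

**Step 1:** We prove the *Single Jump Lemma* (Lemma 3). It implies that the drift of an allocation is nearly a bounded term plus a sum of one-venue terms.

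**Step 2:** We use this decomposition to find an allocation whose drift is nearly maximal (Lemma 6).

**Step 3:** We build a feasible potential and a policy whose drift is at least $(1-\epsilon)c(n)$ everywhere. By Lemma 1, the errors do not compound over time.

**Step 4:** We prove an *Exploration Lemma* (Lemma 8), which charges any shortfall in realized progress to the estimation error of the data just observed.

### 4.1 Large Gains Come from a Single Venue

In this section and the next, fix $n$ and a potential $J$ with $D_J(m,v)\le1$ for all $m\le n$ and $v\in\mathcal A_m$. Define the *gain* $u(x)=J(n)-J(n-x)$. It is nondecreasing, $u(0)=0$, and $D_J(n,v)=\mathrm E\,u(S(v))$. Its range can be arbitrarily large.

Fix $v\in\mathcal A_n$ and write $S=S(v)$. For a set $I$ of venues, the drift bound at inventory $n-x$ gives
$$\mathrm E\,u\Big(x+\sum_{i\in I}X_i\Big)\le u(x)+1\qquad\text{whenever }\ 0\le x\le n-\sum_{i\in I}v_i.\tag{2}$$

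**Lemma 3 (Single Jump Lemma)** *For every $b\ge1$ there is a random variable $Z\ge0$ with $\mathrm EZ\le1/b$ such that*
$$u(S)\le\max_iu(X_i)+b+Z.$$

**Proof:** Let $\theta\ge0$ be the largest integer such that $\Pr(S-X_i\ge\theta)\ge1/b$ for every $i$. Fix $i$ and $x\le v_i$. Then $x+\theta\le n$. By monotonicity and (2),
$$\frac{u(x+\theta)-u(x)}{b}\le\mathrm E\,u(x+S-X_i)-u(x)\le1.\tag{3}$$

Since $\theta$ is maximal, some venue has $\Pr(S-X_i>\theta)<1/b$. Number the venues so that it is venue $K$, and let $S_k=X_1+\dots+X_k$. Let $\tau$ be the first $k$ with $S_k>\theta$, or $K$ if there is none. In either case $S_{\tau-1}\le\theta$, so (3) gives
$$u(S_\tau)\le u(X_\tau+\theta)\le u(X_\tau)+b.$$

Set $Z=u(S)-u(S_\tau)$, which is zero when $\tau=K$. Conditioned on $\tau=k<K$ and on $X_1,\dots,X_k$, its mean is at most 1, by (2) with $x=S_k$ and $I=\{k+1,\dots,K\}$. Hence $\mathrm EZ\le\Pr(\tau<K)=\Pr(S_{K-1}>\theta)<1/b$. ∎

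It follows that the unbounded part of the gain is nearly additive across venues. Let $H=b^2+b$, and for $k\le n$ let
$$g_i(k)=\mathrm E\big(u(\min\{s_i,k\})-H\big)^+\in[0,1].$$

**Lemma 4** *For every $v\in\mathcal A_n$,*
$$\Big|D_J(n,v)-\mathrm E\min\{u(S),H\}-\sum_ig_i(v_i)\Big|\le2/b.$$

**Proof:** We must compare $G=\mathrm E(u(S)-H)^+$ with $g=\sum_ig_i(v_i)$. Let $U=\max_iu(X_i)\le u(S)$, so that $\mathrm EU\le1$. By Lemma 3,
$$(u(S)-H)^+\le(U-H)^++b\,\mathrm I[U>b^2]+Z.$$
Taking expectations and applying Markov's inequality gives $G\le g+2/b$.

In the other direction, consider the disjoint events on which exactly one $u(X_i)$ exceeds $H$. By independence,
$$G\ge\sum_ig_i(v_i)\Pr\big(u(X_j)\le H\text{ for all }j\ne i\big)\ge(1-1/H)\,g.$$
Since $G\le1$, we obtain $g-G\le1/(H-1)\le2/b$. ∎

### 4.2 Maximizing the Drift

It remains to handle the bounded term. The gain may jump between consecutive integers, so we cannot round share counts. We will encode allocations as paths and use the following lemma.

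**Lemma 5** *Consider a directed acyclic graph with a source, a sink, and at most $N$ arcs, where $N\ge2$. Each arc $e$ carries an independent variable $X_e$ with a given distribution on $\{0,\dots,N\}$. Let $S_x$ be the sum along a source-sink path $x$. For $\gamma\in(0,1)$, one can compute in time $N^{O(\gamma^{-9})}$ a list of source-sink paths such that, for every $x$, some listed $y$ satisfies*
$$\Pr(S_y\ge\theta)\ge\Pr(S_x\ge\theta)-\gamma\qquad\text{for all real }\theta.$$

The proof uses three classical facts about independent variables.

- **(F1)** (Esseen, 1968.) There is an absolute constant $C_0\ge1$ such that $\sum_eX_e$ lies in any given interval of length $\sigma$ with probability at most $C_0\big(\sum_e\mathrm E\min\{1,(X_e-X_e')^2/\sigma^2\}\big)^{-1/2}$. Here $X'_e$ is an independent copy of $X_e$.
- **(F2)** (Goldstein, 2010.) If the $U_e$ have mean zero and total variance $W>0$, then $\sum_eU_e$ can be coupled with $\mathcal N(0,W)$ at expected distance at most $\sum_e\mathrm E|U_e|^3/W$.
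- **(F3)** A Bernoulli and a Poisson variable of mean $p$ can be coupled to differ with probability at most $p^2$.

**Proof:** Within this proof, let $\delta=1/\lceil9/\gamma\rceil$, $L=\lceil98C_0^2\delta^{-4}\rceil$ and $\eta=\delta/(9L)$.

*Arc statistics.* Let $m_e$ be an integer median of $X_e$. For a scale $\sigma\in\{1/2,1,2,4,\dots\}$, define
$$d_e(\sigma)=\mathrm E\min\{1,(X_e-m_e)^2/\sigma^2\},\qquad p_e=\Pr(|X_e-m_e|>\sigma)\le d_e(\sigma).$$
Call $e$ *heavy* if $p_e>\eta$, and *light* otherwise. For a light arc, let $a_e$ and $w_e$ be the mean and variance of $X_e$ given $|X_e-m_e|\le\sigma$. Then $w_e\le2\sigma^2d_e(\sigma)$. Define a measure of mass $p_e$ by
$$\nu_e(I)=\Pr(X_e-a_e\in I,\ |X_e-m_e|>\sigma).$$
For a path $x$, let $A_x,W_x,\nu_x$ be the sums of $a_e,w_e,\nu_e$ over its light arcs.

*The list.* Enumerate all triples consisting of a scale $\sigma\le2N^2$, a set $F$ of at most $4L/\eta$ heavy arcs, and a set $\Theta$ of at most $4L/\delta$ atoms of the measures $\nu_e$. For each triple, delete the heavy arcs outside $F$. The *test sets* are $\mathbb R$ and the half-lines $[\theta,\infty)$ and $(\theta,\infty)$ with $\theta\in\Theta$.

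The *signature* of a path records how many arcs of $F$ it uses. It also records the sums, over its light arcs, of $\lfloor Nw_e/\sigma^2\rfloor$ and of $\lfloor N\nu_e(I)/\delta\rfloor$ for each test set $I$. Signatures are additive, so dynamic programming finds a path maximizing $A_y$ for each attainable signature. We list all of these paths. There are $N^{O(L/\eta)}$ triples and $(N/\delta)^{O(L/\delta)}$ signatures, and $L/\eta=O(\gamma^{-9})$. This gives the running time.

*The right triple.* Fix $x$ and let $d(\sigma)=\sum_{e\in x}d_e(\sigma)\le N^3/\sigma^2$. Take the smallest scale with $d(\sigma)\le4L$. Because $d(\sigma/2)\le4d(\sigma)$,
$$\text{either }\sigma=1/2\quad\text{or}\quad d(\sigma)>L.\tag{4}$$
At this scale $W_x\le8L\sigma^2$ and $\nu_x(\mathbb R)\le4L$. The path $x$ has at most $4L/\eta$ heavy arcs; let $F$ consist of them. Let $\Theta$ consist of the points at which $\nu_x((-\infty,\theta])$ first reaches $\delta,2\delta,\dots$. Every open interval that avoids $\Theta$ then has $\nu_x$-mass at most $\delta$.

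Let $y$ be the listed path for this triple that has the signature of $x$. It has the same heavy arcs as $x$, and
$$A_y\ge A_x,\qquad|W_y-W_x|\le\sigma^2,\qquad|\nu_y(I)-\nu_x(I)|\le\delta\ \text{ for each test set }I.$$
Any half-line $[\theta,\infty)$ lies between two sets, each a test set or empty, whose $\nu_x$-masses differ by at most $\delta$. So $\nu_x$ and $\nu_y$ differ by at most $2\delta$ on every such half-line.

*Approximating one path.* Let $\omega$ be $x$ or $y$, so that $W_\omega\le9L\sigma^2$ and $\nu_\omega(\mathbb R)\le5L$. Define
$$Q_\omega=\sum_{e\in F}X_e+A_\omega+\mathcal N(0,W_\omega)+\mathrm{CP}(\nu_\omega),$$
where the terms are independent and $\mathrm{CP}(\nu)$ is compound Poisson with intensity $\nu$.

Represent each light variable as $X_e=a_e+U_e+\xi_eY_e-\xi_eU_e$, with $U_e,\xi_e,Y_e$ independent. Here $\xi_e$ is Bernoulli with mean $p_e$, and $Y_e$ has law $\nu_e/p_e$ (take $Y_e=0$ if $p_e=0$). The variable $U_e$ has mean zero and variance $w_e$, and $|U_e|\le2\sigma$. Three changes turn $S_\omega$ into $Q_\omega$:

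- Drop $\sum\xi_eU_e$, whose second moment is $\sum p_ew_e\le\eta W_\omega\le\sigma^2$. The remaining sums are independent.
- Replace $\sum U_e$ by a Gaussian. By (F2), the expected change is at most $2\sigma$.
- Replace $\sum\xi_eY_e$ by $\mathrm{CP}(\nu_\omega)$. By (F3), the two differ with probability at most $\sum p_e^2\le5L\eta\le\delta$.

Markov's inequality now gives a coupling with
$$\Pr(|S_\omega-Q_\omega|>3\sigma/\delta)\le2\delta.\tag{5}$$

*Comparing the paths.* The Gaussian terms of $Q_x$ and $Q_y$ can be coupled at expected distance at most $|\sqrt{W_x}-\sqrt{W_y}|\le\sigma$. They then differ by more than $\sigma/\delta$ with probability at most $\delta$.

For the compound Poisson terms, add mass at zero to one intensity so that both have the same mass $\Lambda$. This changes neither law, and the intensities now differ by at most $3\delta$ on half-lines. If $\Lambda>0$, exchanging one jump of the first sum for one jump of the second changes any tail probability by at most $3\delta/\Lambda$. There are $\Lambda$ jumps on average, so the tail probabilities differ by at most $3\delta$.

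Combining these two comparisons with (5) and $A_y\ge A_x$,
$$\begin{aligned}\Pr(S_y\ge\theta)&\ge\Pr(Q_y\ge\theta+3\sigma/\delta)-2\delta\\&\ge\Pr(Q_x\ge\theta+4\sigma/\delta)-6\delta\\&\ge\Pr(S_x\ge\theta+7\sigma/\delta)-8\delta.\end{aligned}$$
If $\sigma=1/2$, every $U_e$ is zero, so the same chain holds with no shift in $\theta$ and we are done. Otherwise $d(\sigma)>L$ by (4). Since $m_e$ is a median, $\Pr(|X_e-X'_e|>a)\ge\frac12\Pr(|X_e-m_e|>a)$ for all $a\ge0$. The sum in (F1) is therefore at least $L/2$, and
$$\Pr(\theta\le S_x<\theta+7\sigma/\delta)\le(7/\delta)\,C_0(L/2)^{-1/2}\le\delta.$$
The total loss is at most $9\delta\le\gamma$. ∎

**Lemma 6** *Suppose that all drifts of $J$ on $\{0,\dots,n\}$ are at most 1. For every integer $b\ge1$, one can find an allocation whose drift at $n$ is within $6/b$ of the maximum in time $(2KVb)^{O(b^{27})}$.*

**Proof:** Form a graph on triples $(i,m,w)$ with $0\le i\le K$, $0\le m\le n$ and $0\le w\le K^2b$. For each $k\ge0$, include the arc
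$$(i-1,m,w)\to\big(i,\ m+k,\ w+\lfloor Kb\,g_i(k)\rfloor\big)$$
whenever both ends exist, and label it with the law of $\min\{s_i,k\}$. Paths from $(0,0,0)$ to level $K$ correspond to allocations in $\mathcal A_n$. Apply Lemma 5 with $\gamma=1/(Hb)$, once with each node of level $K$ as the sink. Compute the drift of every listed allocation by convolution, and return the best.

Let $v^*$ maximize the drift, and let $v$ be the listed allocation that Lemma 5 provides for it. Their paths end at the same node, so $\sum_ig_i(v_i)\ge\sum_ig_i(v_i^*)-1/b$. The function $\min\{u,H\}$ is a nonnegative combination of threshold indicators with total weight at most $H$. Hence
$$\mathrm E\min\{u(S(v)),H\}\ge\mathrm E\min\{u(S(v^*)),H\}-1/b.$$
Applying Lemma 4 to both allocations completes the proof. ∎

### 4.3 Planning with Known Distributions

Lemma 6 needs a drift bound at $n$ itself, and this depends on the value $J(n)$ that we are trying to find. Algorithm 2 therefore approaches $J(n)$ from below.

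Let $\Delta=\epsilon c(n)/2$. To *test* an increment $\beta$, set $J(n)=J(n-1)+\beta$ and apply Lemma 6 to $J/(2c(n))$ with $b=24/\epsilon$. Let $v^\beta$ be the output. Call $\beta$ *high* if $D^\beta(v^\beta)>c(n)-\Delta$, and *low* otherwise. The value $0$ is low by convention.

> **Algorithm 2:** Subroutine *Plan*.
>
> **Input:** Distributions $P_1,\dots,P_K$; accuracy $\epsilon$
>
> **Output:** A potential $J$ and a policy $\pi$
>
> Set $J(n)\leftarrow0$ wherever $c(n)=0$. For each other $n$, in increasing order:
> 1. Test $\Delta,2\Delta,4\Delta,\dots$ until a high value is found.
> 2. Bisect over multiples of $\Delta$, keeping a low left end and a high right end, until the ends are $\beta$ and $\beta+\Delta$.
> 3. Set $J(n)\leftarrow J(n-1)+\beta$ and $\pi(n)\leftarrow v^{\beta+\Delta}$.

**Theorem 2** *Plan runs in time $(KV/\epsilon)^{O(\epsilon^{-27})}$. It returns a feasible potential $J$ and a policy $\pi$ with $D_J(n,\pi(n))\ge(1-\epsilon)c(n)$ for all $n$. In particular, the expected cost of $\pi$ from any $n$ is at most $\mathrm{OPT}(n)/(1-\epsilon)$.*

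**Proof:** Assume inductively that $J$ is feasible below $n$. Since $c$ is nondecreasing, all drifts below $n$ are at most $c(n)$. If $M(\beta)\le2c(n)$, then Lemma 6 applies and gives $D^\beta(v^\beta)\ge M(\beta)-\Delta$. If such a $\beta$ is low, then $M(\beta)\le c(n)$.

By Lemma 2, every tested value does satisfy $M\le2c(n)$. The first has $M(\Delta)\le M(0)+\Delta$. Each later value in line 1 is twice a low value. The values in line 2 are smaller than one already tested.

A low value satisfies $\beta p^*\le c(n)$, so there are $O(\log(1/(\epsilon p^*)))$ tests for each $n$, and all numbers have polynomial bit length. The final $\beta$ is low, so $J$ remains feasible. Since $\beta+\Delta$ is high,
$$D^\beta(\pi(n))\ge D^{\beta+\Delta}(\pi(n))-\Delta>c(n)-2\Delta=(1-\epsilon)c(n).$$
Lemma 1 gives the bound on the cost. ∎

### 4.4 Optimistic Estimates and the Exploration Lemma

As in the Kaplan-Meier estimator, we describe $P_i$ by its hazards $z_{i,k}=\Pr(s_i=k\mid s_i\ge k)$ for $0\le k<V$, set to 1 where undefined. Think of $z_{i,k}$ as the probability of heads for a coin $(i,k)$. Submitting $v_i$ shares tosses the coins $(i,0),(i,1),\dots$ until a head appears or $v_i$ coins have been tossed. The fill is the number of tails, so it reveals exactly the outcomes of the tossed coins.

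Let $h^2(a,a')=(\sqrt a-\sqrt{a'})^2+(\sqrt{1-a}-\sqrt{1-a'})^2$ be the squared Hellinger distance between two coins, and let $\ell(q)=\lceil\ln(8KVq/\delta)\rceil$. A coin that has never been tossed gets the estimate $\tilde z=0$. Otherwise, let $q$ be the largest power of two not exceeding its number of tosses, and let $\hat z$ be the frequency of heads in its first $q$ tosses. Its estimate is
$$\tilde z=\min\big\{a\in\{0,1/q,\dots,1\}:\ h^2(\hat z,a)\le6\ell(q)/q\big\}.$$
These hazards define $\tilde P$. Since $h^2(a,a')\le2|a-a'|$, we always have $\tilde z<1$, so $\tilde P$ is a valid input to *Plan*.

**Lemma 7** *With probability at least $1-\delta/2$, for every coin and every power of two $q$, we have $\tilde z\le z$ and $h^2(z,\tilde z)\le12\ell(q)/q$.*

**Proof:** Successive tosses of a coin are i.i.d., and $h^2$ is at most the relative entropy. Chernoff's bound therefore gives $h^2(\hat z,z)\le\ell(q)/q$ except with probability $2e^{-\ell(q)}\le\delta/(4KVq)$. These probabilities sum to at most $\delta/2$.

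Suppose the bound holds, and round $z$ down to a multiple $a$ of $1/q$. The triangle inequality gives $h^2(\hat z,a)\le(1+\sqrt2)^2\ell(q)/q\le6\ell(q)/q$, so $\tilde z\le a\le z$. It also gives $h^2(z,\tilde z)\le(1+\sqrt6)^2\ell(q)/q\le12\ell(q)/q$. ∎

Call a step *optimistic* if $\tilde z\le z$ for all coins when it begins. On such a step, fills under $\tilde P$ stochastically dominate the true fills. The current potential $J_t$ is feasible for $\tilde P$, so it is also feasible for the true distributions. Writing $B=\mathrm{OPT}(V)$, Lemma 1 gives
$$J_t\le\mathrm{OPT}\le B.\tag{6}$$

Let $Y_t$ be the realized decrease of $J_t$ during step $t$, and let $\tilde{\mathrm E}Y_t$ be its drift under the current estimates. Let $\Gamma_t$ be the sum of $h^2(z,\tilde z)$ over the coins tossed in step $t$. The next argument is in the spirit of the chain rule for Hellinger distance (Jayram, 2009).

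**Lemma 8 (Exploration Lemma)** *Fix $\alpha\in(0,1)$. With probability at least $1-\delta/2$, for every $T$ such that steps $1,\dots,T$ are optimistic,*
$$(1-\alpha)\sum_{t\le T}\tilde{\mathrm E}Y_t\le\sum_{t\le T}Y_t+\frac B\alpha\Big(6\sum_{t\le T}\Gamma_t+2\ln\frac2\delta\Big).$$

**Proof:** Stop the process before its first non-optimistic step, so that $Y_t\in[0,B]$ throughout. Let $\lambda=\alpha/B$. Reveal the tosses of step $t$ one at a time, and track
$$\Phi=-\frac1\lambda\ln\tilde{\mathrm E}\big[e^{-\lambda Y_t}\mid\text{tosses so far}\big]\in[0,B],$$
where the expectation tosses the remaining coins with their estimated biases. At the end of the step $\Phi=Y_t$. At its start,
$$\Phi\ge(1-\tilde{\mathrm E}e^{-\lambda Y_t})/\lambda\ge(1-\alpha)\tilde{\mathrm E}Y_t.$$

Consider one toss, with true outcome probabilities $\mu$ and estimated probabilities $\tilde\mu$. Let $\phi=\exp(\lambda(\Phi_{\rm before}-\Phi_{\rm after})/2)-1$. Then $\phi\le1$. Also $\tilde{\mathrm E}(1+\phi)^2=1$, so $\tilde{\mathrm E}\phi=-\tilde{\mathrm E}\phi^2/2$. Summing over the two outcomes,
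$$\begin{aligned}\mathrm E\phi-\tilde{\mathrm E}\phi&=\sum\phi\,(\sqrt\mu-\sqrt{\tilde\mu})^2+2\sum\phi\sqrt{\tilde\mu}\,(\sqrt\mu-\sqrt{\tilde\mu})\\&\le h^2+\tfrac12\tilde{\mathrm E}\phi^2+2h^2.\end{aligned}$$
Thus $\mathrm E\phi\le3h^2$, and the product of $(1+\phi)e^{-3h^2}$ over successive tosses is a nonnegative supermartingale. By Ville's inequality it never exceeds $2/\delta$, except with probability $\delta/2$. Taking logarithms at the end of step $T$ proves the lemma. ∎

### 4.5 Putting It All Together

**Theorem 3 (Main Theorem)** *Fix $\epsilon$ and $\delta\in(0,1)$, and let the order sizes $V^1,V^2,\dots$ be chosen arbitrarily, even adaptively. With probability at least $1-\delta$, for every $R$, Algorithm 1 finishes the first $R$ orders at total cost at most*
$$(1+\epsilon)\sum_{j=1}^R\mathrm{OPT}(V^j)+O\!\left(\frac{KVB}{\epsilon}\ln^2\frac{KVBR}{\epsilon\delta}\right).$$
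*The algorithm does not need to know $B=\mathrm{OPT}(V)$. Step $t$ takes time $(KV/\epsilon)^{O(\epsilon^{-27})}\,\mathrm{polylog}(2t/\delta)$.*

**Proof:** Let $\alpha=\epsilon/4$, and assume that the events in Lemmas 7 and 8 hold. Every step is then optimistic. Let $T$ be any step belonging to the first $R$ orders, and let $C_T$ be the cost through step $T$. By Theorem 2, $\sum_{t\le T}\tilde{\mathrm E}Y_t\ge(1-\alpha)C_T$.

A coin is tossed at most once per step, so the potential changes at most $KV(1+\log_2T)$ times. Within an order, the $Y_t$ telescope between these changes. By (6),
$$\sum_{t\le T}Y_t\le\sum_{j\le R}\mathrm{OPT}(V^j)+BKV(1+\log_2T).$$

The first toss of a coin contributes at most 2 to $\sum_t\Gamma_t$. An estimate based on $q$ tosses is used for at most $q$ further tosses, which together contribute at most $12\ell(q)$. Hence
$$\sum_{t\le T}\Gamma_t\le KV\big(2+12\ell(T)(1+\log_2T)\big).$$

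Substituting into Lemma 8 and using $(1-\alpha)^{-2}\le1+\epsilon$,
$$C_T\le(1+\epsilon)\sum_{j\le R}\mathrm{OPT}(V^j)+O\!\left(\frac{KVB}\epsilon\ln^2\frac{2KVT}\delta\right).$$
Every step costs at least 1, so $T\le C_T$. Also $\sum_j\mathrm{OPT}(V^j)\le RB$. The last display therefore bounds $T$ by a polynomial in $KVBR/(\epsilon\delta)$. So the $R$ orders finish, and the stated cost bound follows. The running time is that of *Plan* on the estimates $\tilde P$. ∎

The exponent in Theorem 2 is far too large for practical use, and we have not tried to optimize it. We also do not know whether the factor $V$ in the additive term is needed.

## 5 The Dependence on the Accuracy Is Unavoidable

We now show that the running time has the right form.

**Theorem 4** *Consider time to completion with known distributions, and the task of computing a policy table $\pi$ of expected cost at most $(1+\epsilon)\mathrm{OPT}(V)$. Even when $\mathrm{OPT}(V)\le3$, and for any computable $f$, this cannot be done in time*

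1. *$\mathrm{poly}(K,V,1/\epsilon)$, unless $\mathrm P=\mathrm{NP}$;*
2. *$f(\epsilon)(KV)^{O(1)}$, unless $\mathrm{FPT}=\mathrm W[1]$;*
3. *$f(\epsilon)(KV)^{o(\epsilon^{-1/20})}$, unless the Exponential Time Hypothesis fails.*

We reduce from Multicolored Clique. The input is a graph $G$ whose vertices are divided into $k\ge3$ independent classes, and the question is whether $G$ has a $k$-clique. This problem is NP-hard and W[1]-hard, and under the Exponential Time Hypothesis it has no $f(k)|G|^{o(k)}$ algorithm (Cygan et al., 2015, Chapters 13 and 14).

### 5.1 Encoding Edges as Distributions

In this section let $\ell=\binom k2$. The *type* of an edge is the pair of classes that it joins. Number the types $1,\dots,\ell$; we may assume that each occurs. For distinct edges define
$$\mathrm{score}(e,e')=\mathrm I[e,e'\text{ share an endpoint}]+\ell^2\,\mathrm I[e,e'\text{ have different types}].$$
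The score of a set $F$ of $\ell$ edges is the sum over its pairs. Let $s^*=\ell^2\binom\ell2+k\binom{k-1}2$.

If a type repeats in $F$, the score is at most $\ell^2(\binom\ell2-1)+\binom\ell2<s^*$. Otherwise each class meets exactly $k-1$ edges of $F$. The score is then at most $s^*$, with equality exactly when, in each class, these edges share one vertex. So the maximum score is $s^*$ if $G$ has a $k$-clique, and at most $s^*-1$ if it does not.

**Lemma 9** *Let $C=k+\ell^2$, and let $N$ be two more than the total number of vertices and edges. One can construct in polynomial time independent integer variables $Y_e$ with $|Y_e|<(C+1)N$ such that, for $e\ne e'$,*
$$4C^2\Pr(Y_e+Y_{e'}\ge0)=2C^2-C+k+\mathrm{score}(e,e').$$

**Proof:** Give the vertices and edges distinct names in $\{1,\dots,N-2\}$. For $j\le k$, let $a_{e,j}=b_{e,j}$ be the name of the endpoint of $e$ in class $j$, or the name of $e$ if it has none. For $k<j\le C$, let $a_{e,j}$ be the type of $e$ and let $b_{e,j}=a_{e,j}+1$. Let $Y_e$ be uniform on the $2C$ values $jN+a_{e,j}$ and $-jN-b_{e,j}$.

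We count the pairs of values with nonnegative sum. Pairs of positive values contribute $C^2$. Pairs of opposite sign and different index contribute $C(C-1)$. The two pairs of opposite sign and common index $j$ contribute $\mathrm I[a_{e,j}\ge b_{e',j}]+\mathrm I[a_{e',j}\ge b_{e,j}]$. This equals $1+\mathrm I[a_{e,j}=a_{e',j}]$ for $j\le k$, and $\mathrm I[a_{e,j}\ne a_{e',j}]$ for $j>k$. ∎

### 5.2 The Reduction

Let $d=6(C+1)N$, $r=\ell+1\ge4$, $p=1/(100r^3)$ and $V=(2r-1)d$. There are three kinds of venue:

- The *safe* venue always has liquidity $(r-1)d$.
- The *special* venue has liquidity $d$ with probability $2p$, and is otherwise empty.
- The venue of edge $e$ has liquidity $d$ with probability $p$, has *medium* liquidity $d/2+Y_e\in(d/3,2d/3)$ with probability $p$, and is otherwise empty.

The safe venue alone finishes the order in three steps. Moving a share to its unused capacity never lowers the total fill, so we may assume that it is filled first. We may also assume that no other venue receives more than $d$ shares.

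We have $\mathrm{OPT}(n)=1$ for $1\le n\le(r-1)d$. For $1\le x\le d$, the best chance of executing $x$ further shares in one step is $2p$, attained at the special venue. Hence $\mathrm{OPT}((r-1)d+x)=2-2p$.

In the first step, $rd$ shares are available for the venues other than the safe one. From now on we consider only these venues, and let $S$ be their total fill. By (1),
$$\mathrm{OPT}(V)=3-2p-\max_v\big[(1-2p)\Pr(S\ge d)+\Pr(S=rd)\big].\tag{7}$$
Call $v$ *regular* if it sends $d$ shares to the special venue and $d$ shares to each of $\ell$ edge venues.

**Lemma 10** *Every maximizer in (7) is regular.*

**Proof:** By inclusion-exclusion, a regular allocation has
$$\Pr(S\ge d)\ge(r+1)p-(r+1)^2p^2/2\ge(r+0.99)p.$$

Now let $v$ be irregular. Call venue $i$ *large* if $v_i>rd/(r+1)$. There are at most $r$ large venues.

If no large venue has liquidity $d$, then every fill is at most $rd/(r+1)$. In that case $S\ge d$ implies $\sum_iX_i(S-X_i)\ge d^2/(r+1)$. The unconditional mean of this sum is at most $(\mathrm ES)^2\le(2prd)^2$. By Markov's inequality,
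$$\Pr(S\ge d)\le4p^2r^2(r+1)+\sum_{i\text{ large}}\Pr(s_i=d,\ S\ge d).\tag{8}$$

The last sum is at most $rp$ unless the large venues are the special venue and $\ell$ edge venues. In that case, let $i$ be the large venue with the greatest shortfall $x=d-v_i$. Irregularity gives $x>0$, and the venues that are not large receive at most $rx$ shares in total. For $S\ge d$ to hold, either another large venue must be nonempty, or the venues that are not large must fill at least $x$ shares. Each event has probability at most $2pr$, the second by Markov's inequality, and both are independent of $s_i$. So term $i$ is at most $8p^2r$, while the other terms total at most $rp$.

In all cases, (8) gives $\Pr(S\ge d)\le rp+6r^3p^2=(r+0.06)p$. Finally, $S=rd$ requires at least $r$ specified venues to be nonempty, so $\Pr(S=rd)\le(2p)^r\le4p^2$. Since $0.93p(1-2p)>4p^2$, every regular allocation beats $v$. ∎

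**Proof of Theorem 4:** Consider a regular allocation with edge set $F$. Then $\Pr(S=rd)=2p^r$ does not depend on $F$. One fill of size $d$ or three medium fills always give $S\ge d$, and a lone medium fill never does. So $F$ matters only when exactly two venues are nonempty and both are medium. For a given pair of edges this has probability $(1-2p)^{\ell-1}p^2$. By (7) and Lemmas 9 and 10,
$$\mathrm{OPT}(V)=\kappa_0-\kappa\max_F\mathrm{score}(F),\qquad\kappa=\frac{(1-2p)^\ell p^2}{4C^2}=\Theta(k^{-20}),$$
where $\kappa_0$ can be computed by evaluating any one $F$.

Let $y=\kappa_0-\kappa s^*$ and $\epsilon=1/\lceil8/\kappa\rceil$. If $G$ has a $k$-clique, then $\mathrm{OPT}(V)=y\le3$, and a $(1+\epsilon)$-optimal policy costs at most $y+3\kappa/8$. Otherwise every policy costs at least $y+\kappa$. A policy table can be evaluated exactly in polynomial time, by convolution and back substitution, so it decides the clique instance. Since $K$ and $V$ are polynomial in $|G|$ and $1/\epsilon=\Theta(k^{20})$, all three claims follow. ∎
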